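# Almost Sure Stability of Second Moment Polytopic Systems: Sharp Limits Under Unknown Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A second moment polytopic (SMP) model fixes the second moments of random system matrices and leaves their distribution unknown. Its stability theory is stated in the mean-square (MS) sense. This paper asks how much is gained by requiring only almost sure stability, for every distribution consistent with the model.

For discrete-time systems with temporally independent multiplicative noise and a static gain, the worst-case almost sure growth rate lies between $\rho_2/\sqrt{2e^{\gamma}}$ and $\rho_2$. Here $\rho_2$ is the MS rate, $\gamma$ is Euler's constant, and $\sqrt{2e^{\gamma}}=1.887\ldots$. The bound holds in every dimension, for time-invariant and time-varying parameters. The constant is the best dimension-free one, already for independent and identically distributed (i.i.d.) systems. We also find the best dimension-free constant for each noise rank and each moment order between zero and two.

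For i.i.d. systems, no causal controller improves on MS design by more than this factor in the worst case. Moreover, deciding robust almost sure stability of such systems is NP-hard at every fixed rational MS rate strictly between $1$ and $\sqrt{2e^{\gamma}}$. A gap persists when the distribution may change freely at every step, but its exact size in that case is left open.

## 1 Introduction

When system matrices are random, their second moments are often the only statistics available. Ito and Fujimoto [1] built the class of SMP systems on this information. The second moment of the system matrices ranges in a known polytope, while the distribution itself is unknown. An expanded deterministic system then characterizes MS stability and leads to design conditions. For i.i.d. parameters, exact MS criteria go back to [2]; see [3] for a recent treatment.

A plant, however, follows one sample path, and MS growth may be carried by very rare paths. For a known distribution, the growth of typical paths is governed by the Lyapunov exponent [4]. This exponent has been evaluated for special ensembles [5] and bounded for general ones [6], and it is hard to approximate [7]. Choosing a stabilizing distribution on a given finite set of matrices is NP-hard as well [8]. These results start from a known distribution or a known support.

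An SMP model raises a different question, because an almost sure guarantee must cover all distributions with the given second moments. For a scalar system, such a guarantee gives the same rate as the MS analysis, since the multiplier may have constant modulus. Does the same hold in general, and if not, how large is the difference? We have not found this question in the literature. The contributions are as follows.

1. For every SMP system and static gain, the worst-case almost sure rate is at least $1/1.888$ times the MS rate. We determine the best dimension-free constants, including their dependence on the noise rank and on the moment order $p\in[0,2)$.
2. We construct MS-unstable systems that are almost surely stable under every admissible distribution. Three states suffice in the i.i.d. case. Larger examples allow the distribution to change at every step.
3. For i.i.d. systems, MS design of a static gain is within the same factor of every causal nonlinear controller.
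4. For i.i.d. systems, approximating the worst-case rate within any smaller constant factor is NP-hard. The expanded system thus has the best worst-case approximation factor, unless P = NP.

Several tools come from other areas. The Gaussian estimate in Lemma 1 is of the type used by Barvinok for permanents [9]. Evenly spread vectors are the usual extremal examples for products of linear forms [10]. Optimal hardness is known for maximizing power means of linear forms over one unit vector [11, 12], and our soundness argument follows the smoothness technique of [13, 11]. In those problems the second moment of the solution is free, whereas here it is prescribed. We handle this by secret sharing, an idea from zero-knowledge proofs [14], combined with character vectors for linear equations as in [15]. The construction for varying distributions is modeled on the random energy model [16].

Section 2 lists the notation, and Section 3 states the problems. Section 4 gives the results, Section 5 works out an example, and Section 6 concludes. The proofs are in the appendices.

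## 2 Notation

- $\|x\|$ and $\langle x,y\rangle$: the Euclidean norm and inner product; $e_j$: a standard basis vector.
- $\|Y\|_{L^q}:=(\mathrm E\|Y\|^q)^{1/q}$ for $q\ne0$, and $\|Y\|_{L^0}:=\exp\mathrm E\log\|Y\|$.
- A random vector $g$ is *isotropic* if $\mathrm E[gg^\top]=I$. Its mean need not vanish.
- $Z$: a standard normal variable; $\xi$: a uniform point on the sphere of radius $\sqrt r$ in $\mathbb R^r$.
- $c_p:=\|Z\|_{L^p}$ and $c_{p,r}:=\|\xi_1\|_{L^p}$ for $-1<p\le2$.

Both constants are continuous in $p$. For $p\neq0$,
$$
c_{p,r}=\sqrt r\left(\frac{\Gamma(\frac{p+1}2)\,\Gamma(\frac r2)}{\sqrt\pi\,\Gamma(\frac{p+r}2)}\right)^{1/p}.
$$
The variable $Z$ has the law of $\xi_1\chi_r/\sqrt r$, where $\chi_r$ is an independent chi variable. Hence $c_{p,r}\ge c_p$, and $c_{p,r}\to c_p$ as $r\to\infty$. We have $c_1=\sqrt{2/\pi}$ and $c_0=(2e^{\gamma})^{-1/2}$. The following table gives the factors for $p=0$.

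| $r$ | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| $1/c_{0,r}$ | $1$ | $\sqrt2$ | $e/\sqrt3$ | $\sqrt e$ | $\sqrt{2e^\gamma}$ |

## 3 Second moment polytopic systems with problem settings

### 3.1 Target systems and admissible distributions

Consider
$$
x_{t+1}=A_tx_t+B_tu_t,\qquad v_t:=\mathrm{vec}[A_t,B_t],
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and deterministic $x_0$. Following [1], the model specifies a parameter set $\mathbb S_\theta$ and second moments
$$
M(\theta)=\sum_{k=1}^N[\phi(\theta)]_kM^{(k)}\succeq0,
$$
where $\phi$ maps $\mathbb S_\theta$ into the unit simplex.

**Definition 1 (Admissible family).** A family $(\mu_\theta)_{\theta\in\mathbb S_\theta}$ of probability distributions is admissible if $\int vv^\top d\mu_\theta=M(\theta)$ for every $\theta$. Densities are not required.

**Assumption 1 (Independence).** Given a parameter sequence $(\theta_t)$, the vectors $v_t\sim\mu_{\theta_t}$ are independent. The sequence is constant for a time-invariant (TI) system and arbitrary for a time-varying (TV) system.

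Two subclasses with $N=1$ will be used. An *i.i.d. system* is a TI system with $N=1$. A *freely varying system* is a TV system with $N=1$ and $\mathbb S_\theta=\mathbb R$. In the latter, every sequence of distributions with second moment $M^{(1)}$ can occur.

Throughout, $r\ge1$ is any integer with $\operatorname{rank}M(\theta)\le r$ for all $\theta$.

### 3.2 Problem statements

Apply the feedback $u_t=-Kx_t$.

**Definition 2 (Worst-case rates).** For $0<p\le2$, let
$$
\rho_p:=\sup\ \limsup_{t\to\infty}\|x_t\|_{L^p}^{1/t},\qquad
\rho_0:=\sup\ \operatorname{ess\,sup}\ \limsup_{t\to\infty}\|x_t\|^{1/t}.
$$
The outer suprema run over admissible families, parameter sequences, and initial states. We write $\rho_p(K)$ when the gain matters.

The system is *robustly almost surely stable* if $x_t\to0$ almost surely for all these choices. This holds if $\rho_0<1$ and fails if $\rho_0>1$.

By [1, Theorem 1], $\mathrm E[x_tx_t^\top]$ follows the expanded system and does not depend on the admissible family. For an i.i.d. system, $\rho_2^2$ is the spectral radius of the expanded matrix.

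**Problem 1 (stability analysis).** Find the largest constant $c$ such that $\rho_p\ge c\rho_2$ in all dimensions.

**Problem 2 (controller design).** Determine how much a controller can gain over MS design.

**Problem 3 (computation).** Decide whether an efficient method can estimate $\rho_p$ better than the expanded system does.

## 4 Main results

### 4.1 Overview

A lower bound on $\rho_p$ needs one distribution whose typical paths stay close to the mean square. An upper bound needs one system for which no distribution does better. Section 4.2 introduces both objects. Sections 4.3–4.5 solve the three problems, and Corollary 1 summarizes the consequences for stability.

### 4.2 Key idea: Spread distributions and cyclic systems

Call the distribution of $v$ *$(q,c)$-spread* if every linear functional $y$ of $v$ satisfies $\|y\|_{L^q}\ge c\|y\|_{L^2}$.

**Lemma 1 (Propagation of spread).** Let $q\in(-1,2)\setminus\{0\}$.

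(i) For every matrix $R$, the distribution of $R\xi$ is $(q,c_{q,r})$-spread. Every Gaussian distribution, with any mean, is $(q,c_q)$-spread.

(ii) If $v$ is $(q,c)$-spread, then $\|Fv\|_{L^q}\ge c\|Fv\|_{L^2}$ for every matrix $F$.

(iii) If every $\mu_\theta$ is $(q,c)$-spread, then $\|x_t\|_{L^q}\ge c^t\|x_t\|_{L^2}$ for all $t$.

*Proof.* See Appendix A.

**Definition 3 (Cyclic system).** For unit vectors $a_1,\dots,a_n\in\mathbb R^r$, put
$$
A(g):=\sum_{j=1}^n\langle a_j,g\rangle\,e_{j+1}e_j^\top,
$$
with indices modulo $n$. The cyclic system is the i.i.d. system with $B_t=0$ whose second moment is that of $A(g)$ for isotropic $g$.

**Lemma 2 (Rates of cyclic systems).** A cyclic system has $\rho_2=1$. For $0\le p\le2$,
$$
\rho_p=\sup_{g\text{ isotropic}}\ \prod_{j=1}^n\|\langle a_j,g\rangle\|_{L^p}^{1/n}. \tag{1}
$$

*Proof.* See Appendix C.

The worst distribution would like every $\langle a_j,g\rangle$ to have constant modulus. The prescribed correlations can prevent this.

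### 4.3 Solutions to Problem 1: Sharp rate bounds

**Theorem 1 (Dimension-free bounds).** For every TI or TV SMP system, every gain $K$, and every $0\le p<2$,
$$
c_p\,\rho_2\le c_{p,r}\,\rho_2\le\rho_p\le\rho_2,\qquad \rho_0\le\rho_p.
$$
If the means of the $\mu_\theta$ are also prescribed consistently with $M(\theta)$, the bound $\rho_p\ge c_p\rho_2$ still holds, and the Gaussian family achieves at least this value.

*Proof.* See Appendix B.

**Theorem 2 (Sharpness).** For every $r\ge1$, $p\in[0,2)$, and $\varepsilon>0$, there is a cyclic system with $\operatorname{rank}M^{(1)}\le r$ such that
$$
\rho_2=1,\qquad \rho_p\le c_{p,r}+\varepsilon.
$$

*Proof.* See Appendix C.

**Remark 1 (Contribution of Theorems 1 and 2).** The answer to Problem 1 is $c_{p,r}$ for rank at most $r$, and $c_p$ without a rank bound. The dimension in Theorem 2 depends on $r$, $p$, and $\varepsilon$. Its upper bound covers all admissible distributions, including heavy-tailed and discrete ones.

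Theorem 2 uses the fact that the distribution is the same at every step. A distribution that varies in time can follow the position on the cycle and remove the gap. A different construction resists this.

**Theorem 3 (Freely varying distributions).** For every $\varepsilon>0$, there is a freely varying system with $B_t=0$ such that
$$
\rho_2=1,\qquad \rho_0\le\rho_1\le(2/\pi)^{1/4}+\varepsilon.
$$

*Proof.* See Appendix D.

**Remark 2 (Scope of Theorem 3).** MS stability is therefore not necessary for robust almost sure stability even in this class. Within the class, the best constant for $p=0$ lies between $0.529$ and $0.894$. We do not determine it.

### 4.4 Solution to Problem 2: Controller design

Theorem 1 gives $\inf_K\rho_0(K)\ge c_{0,r}\inf_K\rho_2(K)$ for every SMP system. For i.i.d. systems, the comparison extends beyond static gains. A *causal controller* chooses $u_t$ as any measurable function of $v_0,\dots,v_{t-1}$ and an independent random seed. It may know the distribution.

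**Theorem 4 (Limit of causal control).** For an i.i.d. system, let $\beta:=\inf_K\rho_2(K)$. There are an admissible distribution and an initial state such that every causal controller yields
$$
\liminf_{t\to\infty}\|x_t\|^{1/t}\ge c_{0,r}\,\beta\qquad\text{almost surely.}
$$

*Proof.* See Appendix E.

**Remark 3 (Contribution of Theorem 4).** Static MS design achieves $\rho_0\le\beta+\varepsilon$ for any $\varepsilon>0$. Nonlinearity, memory, and learning the distribution can thus improve the worst-case rate by at most the factor $1/c_{0,r}$. The constant in Theorem 4 is sharp by Theorem 2.

### 4.5 Solutions to Problem 3: Computational limits

**Theorem 5 (Hardness).** Fix $\varepsilon>0$ and $p\in[0,2)$. The input is a rational matrix $M^{(1)}$ describing a system with $B_t=0$ and $\rho_2=1$.

(i) For i.i.d. systems, it is NP-hard to distinguish $\rho_0\ge1-\varepsilon$ from $\rho_p\le c_p+\varepsilon$.

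(ii) For freely varying systems, it is NP-hard under randomized reductions to distinguish $\rho_0\ge1-\varepsilon$ from $\rho_1\le(2/\pi)^{1/4}+\varepsilon$.

*Proof.* See Appendix F.

For i.i.d. systems, the expanded system gives an upper bound on $\rho_p$ within the factor $1/c_p$. By part (i), no polynomial-time method guarantees a smaller constant factor unless P = NP.

**Corollary 1 (Three regimes).**

(i) An SMP system with $\rho_2<1$ is robustly almost surely stable.

(ii) An SMP system with $\rho_2>\sqrt{2e^\gamma}$ is not.

(iii) Fix a rational $\sigma$ with $1<\sigma<\sqrt{2e^\gamma}$. Among i.i.d. systems with $\rho_2=\sigma$, both outcomes occur, and deciding between them is NP-hard.

*Proof.* Parts (i) and (ii) follow from Theorem 1. For (iii), choose $\varepsilon$ with $\sigma(c_0+\varepsilon)<1<\sigma(1-\varepsilon)$. Multiply the second moments in Theorem 5(i) by $\sigma^2$, which multiplies all rates by $\sigma$. ∎

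## 5 Demonstration with an explicit example

For noise of rank two, a sequence approaching the sharp constant can be evaluated exactly.

**Proposition 1 (Planar cyclic systems).** Let $n\ge2$ and $a_j=(\cos(\pi j/n),\sin(\pi j/n))$. The cyclic system has $\rho_0=2^{1/n-1/2}$.

*Proof.* See Appendix G.

Take $n=3$, change the signs of $a_1$ and $a_3$, and scale by $1.1$. The result is
$$
x_{t+1}=1.1\begin{bmatrix}0&0&y_3\\y_1&0&0\\0&y_2&0\end{bmatrix}x_t,\qquad
\mathrm E[y_i^2]=1,\quad \mathrm E[y_iy_j]=-\tfrac12\quad(i\ne j),
$$
where $(y_1,y_2,y_3)$ is drawn independently at each step from one unknown distribution.

| Quantity | Rate |
|---|---|
| MS rate, under any distribution | $1.1$ |
| Almost sure rate, worst distribution | $1.1\cdot2^{-1/6}\approx0.980$ |
| Almost sure rate, centered Gaussian distribution | $1.1\,c_0\approx0.583$ |

The expanded system is unstable. Nevertheless, the second moments alone guarantee that almost every path converges exponentially. A worst distribution is uniform on the cyclic shifts of $\pm(\sqrt2,-1/\sqrt2,-1/\sqrt2)$.

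## 6 Conclusion

The second moments of an SMP system can guarantee almost sure stability beyond the MS threshold, but only up to the rate factor $\sqrt{2e^\gamma}$. This factor is sharp. For i.i.d. systems, it also limits the benefit of causal control and is the threshold for efficient approximation. The best constants for a fixed state dimension, and for freely varying distributions, remain open.

## Appendix A Proof of Lemma 1

**(i)** By rotation invariance, a linear functional $y$ of $R\xi$ has the law of $\|y\|_{L^2}\xi_1$. This proves the first claim.

For the second, normalize $y=a+bZ$ with $a^2+b^2=1$. For $\lambda>0$, put $h:=2\lambda a^2/(1+2\lambda b^2)$. Then
$$
\mathrm Ee^{-\lambda y^2}=(1+2\lambda b^2)^{-1/2}e^{-h/2}\le\big((1+2\lambda b^2)(1+h)\big)^{-1/2}=(1+2\lambda)^{-1/2}=\mathrm Ee^{-\lambda Z^2}.
$$
For $0<\alpha<1$, the functions $s^\alpha$ and $s^{-\alpha}$ are positive multiples of
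$$
\int_0^\infty(1-e^{-\lambda s})\lambda^{-1-\alpha}d\lambda\qquad\text{and}\qquad\int_0^\infty e^{-\lambda s}\lambda^{\alpha-1}d\lambda,
$$
respectively. Hence $\mathrm E|y|^q\ge\mathrm E|Z|^q$ for $q>0$, and the reverse inequality holds for $q<0$. Both mean $\|y\|_{L^q}\ge c_q$.

**(ii)** Let $w=Fv$, normalized so that $\mathrm E\|w\|^2=1$, and put $s_i:=\mathrm Ew_i^2$. Then $\|w\|^2=\sum_{s_i>0}s_i(w_i^2/s_i)$ is a convex combination. The function $s\mapsto s^{q/2}$ is concave for $q>0$ and convex for $q<0$. In both cases, Jensen's inequality and the spread property give $\|w\|_{L^q}\ge c$.

**(iii)** Fix $T$ with $\mathrm E\|x_T\|^2>0$. Let $\mathcal F_t$ be generated by $v_0,\dots,v_{t-1}$. By independence,
$$
V_t:=\mathrm E[\|x_T\|^2\mid\mathcal F_t]=x_t^\top P_tx_t
$$
for deterministic matrices $P_t\succeq0$. Given $\mathcal F_t$, the vector $P_{t+1}^{1/2}x_{t+1}$ is a linear image of $v_t$ with mean square $V_t$. By (ii),
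$$
\mathrm E[V_{t+1}^{q/2}\mid\mathcal F_t]\ge c^qV_t^{q/2}\qquad(q>0).
$$
For $q<0$ the inequality is reversed, and it also shows inductively that $V_t>0$ almost surely. Iterating from $V_0=\mathrm E\|x_T\|^2$ to $V_T=\|x_T\|^2$ proves the claim. ∎

## Appendix B Proof of Theorem 1

Jensen's inequality gives $\rho_p\le\rho_2$ for $p>0$. If $b>\rho_p$, Markov's inequality makes $\Pr(\|x_t\|>b^t)$ summable. The Borel–Cantelli lemma then gives $\rho_0\le\rho_p$.

Write $M(\theta)=R_\theta R_\theta^\top$ with $r$ columns, and let $\mu_\theta$ be the law of $R_\theta\xi$. This family is admissible. For $p>0$, Lemma 1 gives $\rho_p\ge c_{p,r}\rho_2$.

For $p=0$, we use the following fact. Suppose that $q<0$, $Y_t\ge0$, and $\|Y_t\|_{L^q}\ge d_t\ge0$. For $0<b<1$, Markov's inequality gives $\Pr(Y_t<b^td_t)\le b^{|q|t}$. Therefore
$$
Y_t\ge b^td_t\quad\text{for all large }t,\text{ almost surely.} \tag{2}
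$$
Apply (2) with $Y_t=\|x_t\|$ and $d_t=c_{q,r}^t\|x_t\|_{L^2}$. Letting $b\uparrow1$ and $q\uparrow0$ along sequences gives
$$
\limsup_t\|x_t\|^{1/t}\ge c_{0,r}\limsup_t\|x_t\|_{L^2}^{1/t}\qquad\text{almost surely.}
$$
Taking suprema proves the bound. With prescribed means, the same argument applies to the Gaussian family, with $c_q$ in place of $c_{q,r}$. ∎

## Appendix C Proofs of Lemma 2 and Theorem 2

We first note a representation. If $\mathrm E[vv^\top]=RR^\top$, then $v$ lies in the range of $R$ almost surely. Let $R^+$ be the pseudoinverse and $z$ an independent standard Gaussian vector. Then
$$
g:=R^+v+(I-R^+R)z\quad\text{is isotropic and satisfies}\quad Rg=v. \tag{3}
$$

**Lemma 2.** By (3), the admissible distributions are exactly those of $A(g)$ with $g$ isotropic. For i.i.d. copies $g_s$,
$$
\|x_t\|^2=\sum_{j=1}^n[x_0]_j^2\prod_{s<t}\langle a_{j+s},g_s\rangle^2.
$$
This gives $\rho_2=1$.

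For $0<p\le2$, the quantity $\mathrm E\|x_t\|^p$ lies between the maximum and the sum over $j$ of
$$
|[x_0]_j|^p\prod_{s<t}\mathrm E|\langle a_{j+s},g\rangle|^p.
$$
This gives (1). For $p=0$, apply the strong law of large numbers to $\log|\langle a_{j+s},g_s\rangle|$ in each residue class of $s$ modulo $n$. The positive parts are integrable, and the limit $-\infty$ is allowed. ∎

**Theorem 2.** Let $0<p<2$ and $\varepsilon>0$. For a uniform unit vector $a$ and any unit vector $u$, we have $\mathrm E|\langle a,u\rangle|^p=r^{-p/2}c_{p,r}^p$. The law of large numbers on a finite net of vectors $u$, together with uniform continuity, yields unit vectors $a_1,\dots,a_n$ with
$$
\frac1n\sum_j|\langle a_j,u\rangle|^p\le r^{-p/2}(c_{p,r}^p+\varepsilon)\|u\|^p\qquad\text{for all }u\in\mathbb R^r.
$$
An isotropic $g$ has $\mathrm E\|g\|^p\le r^{p/2}$. Thus
$$
\frac1n\sum_j\mathrm E|\langle a_j,g\rangle|^p\le c_{p,r}^p+\varepsilon\qquad\text{for all isotropic }g. \tag{4}
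$$
By (1) and the arithmetic–geometric mean inequality, $\rho_p^p\le c_{p,r}^p+\varepsilon$. Since $\varepsilon$ is arbitrary, the claim follows for $p>0$. For $p=0$, use $\rho_0\le\rho_{p'}$ with a sufficiently small $p'>0$. ∎

## Appendix D Proof of Theorem 3

Take a small $\varepsilon>0$ with $1/\varepsilon$ an integer, and a rational $\bar m<1$ in $[c_1+2\varepsilon,c_1+3\varepsilon]$. By (4) with large $r$, there are unit vectors $a_1,\dots,a_{n_0}\in\mathbb R^r$ such that
$$
\frac1{n_0}\sum_i\mathrm E|\langle a_i,g\rangle|\le c_1+\varepsilon\qquad\text{for all isotropic }g. \tag{5}
$$

**A random array.** For an even integer $L\ge2$, put
$$
J:=\lfloor\bar m^{-L/2}\rfloor^2,\qquad C_0:=n_0\log(1+1/\varepsilon)+2.
$$
Choose $w_{js}\in\{1,\dots,n_0\}$ independently and uniformly for $j\le J$ and $s\le L$. We claim that, with probability at least $1-e^{e-1-2L}>0$,
$$
\sum_{j=1}^J\prod_{s=1}^Lf_s(w_{js})\le C_0L \tag{6}
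$$
holds simultaneously for all functions $f_s:\{1,\dots,n_0\}\to[0,1]$ with average at most $c_1+\varepsilon$.

Round all function values up to multiples of $\varepsilon$. The averages are then at most $\bar m$, and there are at most $(1+1/\varepsilon)^{n_0L}$ rounded tuples. For one such tuple, the $J$ products are independent, lie in $[0,1]$, and have total expectation at most $J\bar m^L\le1$.

Since $e^y\le1+(e-1)y$ on $[0,1]$, their sum exceeds $C_0L$ with probability at most $e^{e-1-C_0L}$. A union bound proves the claim. Fix an array satisfying (6).

**The system.** The state space has an orthonormal basis consisting of $e_0$ and the vectors $e_{js}$. For $(g,h)\in\mathbb R^r\times\mathbb R^J$, define $A(g,h)$ by
$$
e_0\mapsto J^{-1/2}\sum_j\langle a_{w_{j1}},g\rangle e_{j1},\qquad
e_{j,s-1}\mapsto\langle a_{w_{js}},g\rangle e_{js}\quad(2\le s\le L),\qquad
e_{jL}\mapsto h_je_0.
$$
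Prescribe the second moment obtained from isotropic $(g,h)$. By (3), every admissible sequence arises from independent isotropic vectors $(g_t,h_t)$, which need not be identically distributed.

From each basis vector, $\mathrm E\|x_t\|^2=1$ for all $t$. Hence $\rho_2=1$.

A multiple of $e_0$ at time $t$ returns to that line after $L+1$ steps, multiplied by
$$
Y=J^{-1/2}\sum_j[h_{t+L}]_j\prod_{s=1}^L\langle a_{w_{js}},g_{t+s-1}\rangle. \tag{7}
$$
The functions $f_s(i):=\mathrm E|\langle a_i,g_{t+s-1}\rangle|$ take values in $[0,1]$ and satisfy (5). Independence, the triangle inequality, and (6) give
$$
\mathrm E|Y|\le J^{-1/2}C_0L\le2C_0L\,\bar m^{L/2}.
$$

The multipliers of different periods are independent. Every basis vector reaches the line of $e_0$ within $L$ steps, and incomplete periods contribute factors with first moment at most one. Therefore
$$
\rho_1\le\big(2C_0L\,\bar m^{L/2}\big)^{1/(L+1)}. \tag{8}
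$$
The right-hand side tends to $\sqrt{\bar m}$ as $L\to\infty$. Letting $\varepsilon\to0$ gives $\sqrt{c_1}=(2/\pi)^{1/4}$. ∎

## Appendix E Proof of Theorem 4

Assume $\beta>0$, since otherwise there is nothing to prove. For $\Sigma\succeq0$ of order $n+m$, let $X$ be its upper left $n\times n$ block, and put
$$
\mathcal M(\Sigma):=\mathrm E\big[[A,B]\Sigma[A,B]^\top\big].
$$
This map depends only on $M^{(1)}$.

Let $0<b<\beta$, and suppose that $b^2X-\mathcal M(\Sigma)\succ0$. Then $X\succ0$. With $K:=-\Sigma_{21}X^{-1}$, the Schur complement gives
$$
\begin{bmatrix}I\\-K\end{bmatrix}X\begin{bmatrix}I\\-K\end{bmatrix}^\top\preceq\Sigma.
$$
Consequently $\mathrm E[(A-BK)X(A-BK)^\top]\preceq b^2X$. This implies $\rho_2(K)\le b$, a contradiction.

Thus the convex cone $\{b^2X-\mathcal M(\Sigma):\Sigma\succeq0\}$ misses the positive definite matrices. Separation gives $P\succeq0$ of trace one with
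$$
\operatorname{tr}\big(P(\mathcal M(\Sigma)-b^2X)\big)\ge0\qquad\text{for all }\Sigma\succeq0.
$$
Let $b\uparrow\beta$, pass to a limit of the matrices $P$, and take $\Sigma$ of rank one. We obtain
$$
\mathrm E\|P^{1/2}(Ax+Bu)\|^2\ge\beta^2x^\top Px\qquad\text{for all }x,u.
$$

Use the distribution of $R\xi$ from Appendix B, and choose $x_0$ with $Px_0\ne0$. Put $V_t:=x_t^\top Px_t\le\|x_t\|^2$. Condition on the seed and on $v_0,\dots,v_{t-1}$. For $-1<q<0$, Lemma 1(ii) bounds the conditional expectation of $V_{t+1}^{q/2}$ by $(c_{q,r}\beta)^qV_t^{q/2}$. Hence
$$
\|V_t^{1/2}\|_{L^q}\ge(c_{q,r}\beta)^tV_0^{1/2}.
$$
Apply (2), and then let its parameter $b$ tend to one and $q\uparrow0$. ∎

## Appendix F Proof of Theorem 5

We use two published results.

- **Håstad [17].** For every $0<\eta\le1/4$, the following is NP-hard. Given linear equations over $\mathbb F_2$ with three distinct variables each, distinguish whether some assignment satisfies a fraction at least $1-\eta$ (YES), or every assignment satisfies at most $3/4$ (NO).
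- **Raz [18].** There is a constant $\lambda<1$ with the following property. If a two-player game has at most eight answers per question and value at most $63/64$, its $\ell$-fold parallel repetition has value at most $\lambda^\ell$.

For part (i), it suffices to treat $0<p<2$, because $\rho_0\le\rho_p$ and $c_p\to c_0$. The constants will be chosen in the order $D,\delta,\ell,k,\zeta,\eta$. They depend only on $p$ and $\varepsilon$.

**Step 1: Shared equations.** Write each equation $\tau$ as $\sum_{i\in\tau}z_i=b_\tau$. Introduce binary variables $z_{i,s}$ and $w_{\tau,s}$ for $s=1,2,3$, with constraints
$$
(\tau,s):\quad w_{\tau,s}=\sum_{i\in\tau}z_{i,s},\qquad\qquad(\tau,0):\quad\sum_{s=1}^3w_{\tau,s}=b_\tau.
$$
A *label* of a constraint is a satisfying assignment to its variables. There are eight or four labels.

In the base game, Alice receives a uniform constraint and returns a label. Bob receives a uniform variable of that constraint and returns a bit. They win if their answers agree.

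If all four constraints of $\tau$ hold, then $z_i:=\sum_sz_{i,s}$ satisfies $\tau$. In the NO case, Bob's assignment therefore violates at least $1/16$ of the constraints. Each constraint has at most four variables, so the game has value at most $63/64$.

**Step 2: Vectors.** Take an orthonormal basis consisting of $e_0$ and vectors $e_{s,\alpha}$. Here $s\in\{1,2,3\}$, and $\alpha$ is a nonempty subset of the variables of some equation. Put $e_{s,\emptyset}:=e_0$. For labels $\sigma$, define
$$
u_{(\tau,s),\sigma}:=\frac18\sum_{\alpha\subseteq\tau}(-1)^{\sum_{i\in\alpha}\sigma(z_{i,s})}e_{s,\alpha},\qquad
u_{(\tau,0),\sigma}:=\frac14\Big(e_0+\sum_s(-1)^{\sigma(w_{\tau,s})}e_{s,\tau}\Big).
$$
For a variable $\nu$ and a bit $b$, define $u_{\nu,b}:=\frac12(e_0+(-1)^be_\nu)$. Here $e_\nu$ means $e_{s,\{i\}}$ for $\nu=z_{i,s}$, and $e_{s,\tau}$ for $\nu=w_{\tau,s}$.

Character orthogonality gives the following two properties. For $(\tau,0)$, use that distinct labels differ in exactly two positions.

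(a) For a fixed constraint or variable, the vectors of its answers are orthogonal, and their squared norms sum to one.

(b) If $\nu$ occurs in a constraint $C$, then $\sum_{\sigma:\sigma(\nu)=b}u_{C,\sigma}=u_{\nu,b}$.

For a $k$-tuple $U$ of constraints, labels are tuples of labels. Let $u_{U,\sigma}$ be the tensor product of the corresponding vectors. For signs $\omega_\sigma=\pm1$, put
$$
a_{U,\omega}:=\sum_\sigma\omega_\sigma u_{U,\sigma}.
$$
By (a), this is a rational unit vector.

List each $a_{U,\omega}$ with multiplicity $2^{8^k-\ell_U}$, where $\ell_U$ is the number of labels of $U$. A uniform member of the list then corresponds to a uniform $U$ and independent uniform signs. The reduction outputs the cyclic system of this list. It has polynomial size and a rational second moment.

**Step 3: The YES case.** Let $z^*$ satisfy a fraction at least $1-\eta$ of the equations. Choose the shares $z_{i,s}$ uniformly subject to $\sum_sz_{i,s}=z_i^*$, and set $w_{\tau,s}:=\sum_{i\in\tau}z_{i,s}$. Define a random vector with coordinates
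$$
g_0:=1,\qquad g_{s,\alpha}:=(-1)^{\sum_{i\in\alpha}z_{i,s}}.
$$
Any two of the three share vectors are independent and uniform. Hence $g$ is isotropic, whatever $z^*$ is. This is why the second moment can be written down without knowing a solution.

Call a constraint *good* unless it is $(\tau,0)$ with $\tau$ violated by $z^*$. For a good constraint, $\langle u_{C,\sigma},g\rangle$ equals one at the realized label and zero at all other labels.

Let $\hat g$ be the tensor product of $k$ independent copies of $g$. It is isotropic. If $U$ consists of good constraints, then $|\langle a_{U,\omega},\hat g\rangle|=1$. Such tuples form a fraction at least $1-k\eta$.

Put $\tilde g:=\sqrt{1-\zeta^2}\,\hat g+\zeta z$, where $z$ is an independent standard Gaussian vector. This vector is also isotropic. For the good tuples,
$$
\mathrm E\log|\langle a_{U,\omega},\tilde g\rangle|=\mathrm E\log\big|\sqrt{1-\zeta^2}+\zeta Z\big|\longrightarrow0\qquad(\zeta\to0).
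$$
For the other tuples, condition on $\hat g$ and let $q\uparrow0$ in Lemma 1(i). This gives the lower bound $\log(c_0\zeta)$. Choosing $\zeta$ and then $\eta$ small, we obtain
$$
\frac1n\sum_j\mathrm E\log|\langle a_j,\tilde g\rangle|\ge-\varepsilon. \tag{9}
$$
By (1), $\rho_0\ge e^{-\varepsilon}\ge1-\varepsilon$.

**Step 4: The NO case.** Let $g$ now be any isotropic vector in the tensor product space. Put $X_U(\sigma):=\langle u_{U,\sigma},g\rangle$. By (a), $\mathrm E\|X_U\|^2=1$.

Choose $D\ge1$ with $D^{p-2}\le\varepsilon$. There is $\delta>0$ such that every finite real vector $X$ with $\|X\|\le D$ and $\max_\sigma|X(\sigma)|<\delta$ satisfies
$$
\mathrm E_\omega\Big|\sum_\sigma\omega_\sigma X(\sigma)\Big|^p\le c_p^p\|X\|^p+\varepsilon.
$$
Otherwise, take counterexamples whose largest coordinates tend to zero and whose norms converge. The sums converge in law to a possibly degenerate Gaussian by the Lindeberg theorem. Their $p$th moments converge because their second moments are bounded, which is a contradiction.

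Call $(g,U)$ *heavy* if $\|X_U\|\le D$ and $\max_\sigma|X_U(\sigma)|\ge\delta$. Let $\kappa$ be the probability of this event for uniform $U$. The sign average above is always at most $\|X\|^p$. Splitting into three cases therefore gives
$$
\frac1n\sum_j\mathrm E|\langle a_j,g\rangle|^p\le c_p^p+\varepsilon+\kappa D^p+D^{p-2}. \tag{10}
$$
We show that $\kappa\le\kappa_0:=\varepsilon D^{-p}$. Choose $\ell$, and then $k\ge\ell$, such that
$$
\lambda^\ell<\frac{\delta^2\kappa_0^2}{64},\qquad \frac{4^\ell\ell D^2}{k}\le\frac{\delta^2}8.
$$

Consider the following game. Choose $U$ uniformly, and choose a uniform set of $\ell$ positions. At each chosen position, replace the constraint by a uniform variable occurring in it. Call the resulting tuple $V$. Alice receives $U$, Bob receives $V$, and they win if his label is the restriction of hers.

After conditioning on the chosen positions and on all other constraints, a strategy for this game gives one for the $\ell$-fold base game. The value is thus at most $\lambda^\ell$, even with shared randomness.

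Define $X_V$ by tensor products, as for $X_U$. By (a) and (b),
$$
\mathrm E\|X_V\|^2=1,\qquad X_V(\sigma')=\sum_{\sigma:\,\sigma|_V=\sigma'}X_U(\sigma).
$$
Each such sum has at most $4^\ell$ terms. Two distinct labels of $U$ have the same restriction with probability at most $\ell/k$, since a position where they differ must be chosen.

Suppose that $\kappa>\kappa_0$, and let the players share $g$. Alice returns a label $\sigma^*$ maximizing $|X_U|$. Bob returns $\sigma'$ with probability $X_V(\sigma')^2/\|X_V\|^2$, and answers arbitrarily if $X_V=0$.

For heavy $(g,U)$, the Cauchy–Schwarz inequality gives
$$
\mathrm E_V\big(X_V(\sigma^*|_V)-X_U(\sigma^*)\big)^2\le4^\ell\,\frac\ell k\,D^2\le\frac{\delta^2}8.
$$
Hence $|X_V(\sigma^*|_V)|\ge\delta/2$ with conditional probability at least $1/2$. Also, $\Pr(\|X_V\|^2>4/\kappa_0)\le\kappa_0/4$.

With probability at least $\kappa_0/4$, Bob therefore matches Alice with conditional probability at least $\delta^2\kappa_0/16$. The players win with probability at least $\delta^2\kappa_0^2/64>\lambda^\ell$, a contradiction.

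Thus (10) is at most $c_p^p+3\varepsilon$ for every isotropic $g$. By (1), $\rho_p^p\le c_p^p+3\varepsilon$. Since $\varepsilon$ is arbitrary, part (i) follows.

**Step 5: Freely varying systems.** Use the list above with $p=1$ and $\varepsilon/3$ in place of $\varepsilon$. Apply the construction of Appendix D to it, with a random array. Take $L$ even and equal to a sufficiently large constant multiple of $\log(n_0+1)$, up to rounding. The system has polynomial size. Its second moment is rational because $J$ is a square.

In the NO case, (5) holds, so (6) holds with probability at least $2/3$. Then (8) gives $\rho_1\le\sqrt{\bar m}+\varepsilon$.

In the YES case, use $\tilde g$ and an independent standard Gaussian $h$ at every step. Conditioning on the vectors $\tilde g$ in (7), and using concavity of the logarithm, gives
$$
\mathrm E\log|Y|\ge\log c_0+\frac1J\sum_{j,s}\mathrm E\log|\langle a_{w_{js}},\tilde g\rangle|.
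$$
Every summand is nonpositive by Jensen's inequality. By (9) and Markov's inequality over the random array, the last term is at least $-10\varepsilon L$ with probability at least $9/10$.

The strong law of large numbers then gives
$$
\log\rho_0\ge\frac{\log c_0-10\varepsilon L}{L+1}\ge-11\varepsilon
$$
for large $L$. Since $\varepsilon$ is arbitrary, part (ii) follows. ∎

## Appendix G Proof of Proposition 1

Write $g=\|g\|(\cos\omega,\sin\omega)$. The sine product identity gives
$$
\prod_{j=1}^n|\langle a_j,g\rangle|=\|g\|^n\,2^{1-n}\,|\sin(n(\omega+\pi/2))|.
$$
For isotropic $g$, Jensen's inequality gives $\mathrm E\log\|g\|\le\frac12\log2$. Hence (1) yields $\rho_0\le2^{1/n-1/2}$.

For equality, let $\|g\|=\sqrt2$, and choose $\omega$ uniformly among the $2n$ equally spaced angles at which the sine has modulus one. Since $n\ge2$, we have $\mathrm Ee^{2i\omega}=0$. This vector is therefore isotropic. ∎
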